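# ON THE SMOOTH DIRECT KERNEL ESTIMATOR OF DENSITY RATIO: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Motoyama and Maesono (2018) stated an asymptotic mean squared error and a central limit theorem for a smooth direct kernel estimator of $f(x_0)/g(x_0)$. These statements are not correct as printed: the variance constant is too large whenever the kernel is nonnegative and $f(x_0)>0$. We give a short proof of both results with the correct constant, for symmetric compactly supported kernels with a Lipschitz derivative. It uses one first order expansion and one conditional variance. The original bias, range of bandwidths and remainder $O(1/n+h^6)$ are retained. That remainder needs a local smoothness condition on $g$ which the original statement omits. A bounded fourth derivative suffices, and an example shows that some such condition is necessary.

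## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn from a distribution $F$ with density $f$, that $Y_1,\dots,Y_n$ are drawn from a distribution $G$ with density $g$, and that all these variables are independent. We wish to estimate $\rho=f(x_0)/g(x_0)$ at a point where $\gamma=g(x_0)>0$. For a kernel $K$ and a bandwidth $h=h_n$, put

$$
W(t)=\int_{-\infty}^tK(u)\,du,\qquad \widehat G(x)=\frac1n\sum_{j=1}^nW\Big(\frac{x-Y_j}{h}\Big).
$$

The smooth direct estimator of Motoyama and Maesono (2018) is

$$
T_n=\frac1{nh}\sum_{i=1}^nK\Big(\frac{\widehat G(x_0)-\widehat G(X_i)}{h}\Big).
$$

The version with the empirical distribution function in place of $\widehat G$ is due to Ćwik and Mielniczuk (1989), and Chen et al. (2009) computed its mean squared error. Molanes-López and Cao (2008) studied integrated errors and bandwidth selection for estimators of this type. Later variants include those of Igarashi (2020) and Okuno (2023), and Holzmann and Meister (2026) treat a local polynomial estimator of the ratio.

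The one-sample counterpart of $T_n$ is the transformation density estimator of Ruppert and Cline (1994). Hössjer and Ruppert (1995) showed that, when its bandwidths are of the same order, its leading stochastic term involves a modified kernel depending on the density at the point. The same phenomenon is responsible for the correction made here. We know of no earlier correction, and of no other proof, of the theorems on $T_n$.

Motoyama and Maesono (2018) expand $K$ to the fourth order around the argument given by $G$, and evaluate the means and variances of seven terms. We also expand the kernel, a device found already in Stute (1984), but two choices remove most of the calculation.

1. We bound the *increment* $\widehat G(x)-\widehat G(x_0)$ rather than its two ends. For $x-x_0=O(h)$ its fluctuation is $O(\sqrt{h/n})$ rather than $O(1/\sqrt n)$, so a first order expansion is enough.
2. We expand around $E\widehat G$ rather than $G$. The linear term is then centered, and the bias reduces to one nonrandom integral.

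As in the projection method of Hájek (1968), the result is a sum of independent variables plus a remainder. Here the remainder has $L^2$ norm $O(1/(nh))$, and a single use of the Cauchy–Schwarz inequality disposes of it.

Section 2 states the results. Section 3 compares them with the printed statements and shows that the changes cannot be avoided. The theorems are proved in Section 4.

## 2. Mean squared error and asymptotic normality

We use the following conditions. The kernel may take negative values.

**(A1)** $K$ is symmetric, vanishes outside $[-1,1]$, has integral 1, and has a Lipschitz derivative on $\mathbf R$.

**(A2)** $g$ is bounded, $g(x_0)>0$, and both $f(x)-f(x_0)$ and $g(x)-g(x_0)$ are $O(|x-x_0|)$ as $x\to x_0$.

**(A3)** $h\to0$ and $\liminf nh^3>0$.

Write $\varepsilon=(nh)^{-1/2}$, so that $\varepsilon=O(h)$ by (A3). Define the rescaled increment, its mean and its fluctuation by

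$$
D(t)=\frac{\widehat G(x_0+ht)-\widehat G(x_0)}h,\qquad m(t)=E[D(t)],\qquad Z(t)=D(t)-m(t).
$$

In all proofs we translate the data so that $x_0=0$, and take $n$ large.

**LEMMA 2.1.** *Under (A1)–(A3) there are constants $A>1/\gamma$ and $c>0$ such that, for large $n$ and uniformly in $t$,*

$$
m(t)=\gamma t+O(h),\qquad E[Z^4(t)]=O(\varepsilon^4)\qquad(|t|\le A),\tag{1}
$$

$$
|m(t)|\ge2,\qquad P\{|Z(t)|\ge1\}\le2e^{-cnh^2}\qquad(|t|>A).\tag{2}
$$

PROOF. Let $\kappa=\int|K|$ and $w(t,y)=\int_0^tK(z-y)\,dz$. Then $|w|\le\kappa$, $\int w(t,y)\,dy=t$, and

$$
D(t)=\frac1{nh}\sum_{j=1}^nw(t,Y_j/h),\qquad m(t)=\int w(t,y)g(hy)\,dy.\tag{3}
$$

Put $M=\kappa\sup g$ and fix $A$ with $\gamma A>2M+2$.

Let $|t|\le A$. Then $w(t,y)=0$ for $|y|>A+1$, so (3) and (A2) give $m(t)=\gamma t+O(h)$. For the same reason the second and fourth central moments of $w(t,Y_j/h)$ are $O(h)$. Expanding the fourth power of the centered sum gives

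$$
E[Z^4(t)]=(nh)^{-4}\,O(nh+n^2h^2)=O(\varepsilon^4).
$$

Let $|t|>A$. The function $E\widehat G(x)=\int K(v)G(x-hv)\,dv$ differs from $G(x)$ by at most $Mh$. Since $G$ is monotone,

$$
|m(t)|\ge\min_\pm\frac{|G(\pm hA)-G(0)|}h-2M\longrightarrow\gamma A-2M>2.
$$

Finally, Hoeffding's (1963) inequality states that a sum of $n$ independent variables with values in $[-\kappa,\kappa]$ deviates from its mean by $x>0$ or more with probability at most $2\exp\{-x^2/(2n\kappa^2)\}$. Apply it to (3) with $x=nh$. ∎

Replacing $\widehat G$ by $E\widehat G$ in $T_n$ and taking the expectation gives the number

$$
\theta_h=\int K(m(t))f(x_0+ht)\,dt.
$$

The variance constant is

$$
\sigma^2=\frac{f(x_0)}{g(x_0)}\int K^2(u)\,du+\frac{f^2(x_0)}{g^3(x_0)}\int L^2(y)\,dy,\qquad L(y)=\int K(u)K\Big(y-\frac u\gamma\Big)du.\tag{4}
$$

When $f$ and $g$ are twice differentiable at $x_0$, we put $r=(f/g)\circ G^{-1}$ and $\mu_2=\int u^2K(u)\,du$. The bias constant is

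$$
b=\frac{\mu_2}2\Big\{r''(G(x_0))-\frac{fg''}{g^2}(x_0)\Big\},\qquad\text{where}\quad r''(G(x_0))=\Big[\frac1g\Big\{\frac1g\Big(\frac fg\Big)'\Big\}'\Big](x_0).
$$

**THEOREM 2.2.** *Assume (A1)–(A3).*

(i) *Without further conditions,*

$$
E[(T_n-\rho)^2]=(\theta_h-\rho)^2+\frac{\sigma^2}{nh}+O\Big(\frac1n\Big).
$$

(ii) *If $f$ and $g$ are twice differentiable at $x_0$, then $\theta_h-\rho=bh^2+o(h^2)$, and hence*

$$
E[(T_n-\rho)^2]=b^2h^4+\frac{\sigma^2}{nh}+O\Big(\frac1n\Big)+o(h^4).
$$

(iii) *Suppose in addition that, for some $2<s\le4$, each of $f$ and $g$ differs from a polynomial by $O(|x-x_0|^s)$ as $x\to x_0$. Then $\theta_h-\rho=bh^2+O(h^s)$, and $o(h^4)$ in (ii) can be replaced by $O(h^{2+s})$. In particular, if $f$ and $g$ have bounded fourth derivatives near $x_0$, then*

$$
E[(T_n-\rho)^2]=b^2h^4+\frac{\sigma^2}{nh}+O\Big(\frac1n+h^6\Big).\tag{5}
$$

**THEOREM 2.3.** *Assume (A1) and (A2), and let $f$ and $g$ be twice differentiable at $x_0$. For $h=n^{-1/5}$,*

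$$
\sqrt{nh}\,(T_n-\rho)\xrightarrow{L}N(b,\sigma^2).
$$

Both proofs are in Section 4.

## 3. Comparison with the original statements

Motoyama and Maesono (2018, Theorems 2.2 and 2.3) assume that $g'$, $r^{(4)}$ and $K^{(4)}$ are bounded, that $K$ is symmetric with support $[-1,1]$ and $\int K''=0$, and that $h=O(n^{-d})$ with $1/6\le d\le1/4$. We read the condition on $K^{(4)}$ as holding on $\mathbf R$, which their Taylor expansion requires. We read $n^{-d}$ as the exact order of $h$, which their bound $1/(n^2h^4)=O(1/n)$ requires.

These assumptions imply (A1)–(A3), because a density with a bounded derivative is bounded and $f=g\cdot(r\circ G)$ near $x_0$. Their formula contains $g''(x_0)$, and when this exists the same identity shows that $f''(x_0)$ exists. Thus Theorem 2.2 (i), (ii) and Theorem 2.3 need nothing beyond their setting. Condition (A1) also admits the biweight kernel of their simulation, whose second derivative jumps at $\pm1$.

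Their conclusions are (5) and Theorem 2.3, with the same $b$ but with $\int K^2$ in place of $\int L^2$ in (4).

**Example 1 (the variance constant).** Let $K\ge0$ have characteristic function $\varphi$. Then $L$ is a density with characteristic function $\varphi(\tau)\varphi(\tau/\gamma)$. Since $|\varphi(\tau)|<1$ for $\tau\ne0$, Plancherel's identity gives

$$
\int L^2=\frac1{2\pi}\int\varphi^2(\tau)\varphi^2(\tau/\gamma)\,d\tau<\min(1,\gamma)\int K^2.\tag{6}
$$

So the printed constant exceeds $\sigma^2$ whenever $f(x_0)>0$. For instance, take $f=g$ standard normal, an infinitely differentiable $K\ge0$ and $h=n^{-1/5}$. All the original hypotheses hold, and both printed conclusions fail.

The error occurs in their evaluation of $Var[J_{23}]$, where shifts of order $h$ are discarded from the numerators of two kernel arguments. After division by $h$ these shifts tend to $u/\gamma$ and $v/\gamma$, not to zero. Keeping them produces $L$.

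The correction favors the estimator. By (6), for $K\ge0$ and $f(x_0)>0$ we have $\sigma^2<(\rho+\rho^2)\int K^2$. The right side is the variance constant of the unsmoothed direct estimator, which Motoyama and Maesono quote from Chen et al. (2009).

We turn to the remainder in (5), still under the original hypotheses. For $d=1/4$ it follows from part (ii). For $1/6\le d<1/4$ it follows from part (iii) if $g$ satisfies the condition there with $s=1/d-2$, since $f=g\cdot(r\circ G)$ then does too. The original statement has no such condition, although its proof uses $E\widehat G'-g=\mu_2h^2g''/2+O(h^4)$. The next example shows that the exponent $1/d-2$ cannot be lowered.

**Example 2 (smoothness of $g$).** Let $h=n^{-d}$ with $1/6\le d<1/4$, and let $2<s<1/d-2$. Take $x_0=0$ and an infinitely differentiable $K\ge0$. Let $f=g$ be a positive density with bounded derivative which equals $1+x^2+|x|^s$ near 0. Then $r\equiv1$, the original hypotheses hold, and $b=-\mu_2$. For $|t|\le A$, (3) gives $m(t)=t+O(h^2)$ and

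$$
m'(t)-g(ht)=\mu_2h^2+h^s\psi(t),\qquad\psi(t)=\int K(v)|t-v|^s\,dv-|t|^s.
$$

Here $\psi>0$ by strict convexity. Since $\int_{-A}^AK(m)m'\,dt=1$,

$$
1-\theta_h=\int_{-A}^AK(m(t))\{m'(t)-g(ht)\}\,dt=\mu_2h^2+h^s\int K\psi+O(h^4).
$$

By Theorem 2.2 (i), the difference $E[(T_n-\rho)^2]-b^2h^4-\sigma^2/(nh)$ has exact order $h^{2+s}$. This is not $O(1/n+h^6)$.

## 4. Appendix

**Proof of Theorem 2.2 (i).** We write $O_2(a)$ for a random variable whose $L^2$ norm is $O(a)$, and $C$ for constants independent of $n$ and $t$.

*Linearization.* By symmetry of $K$ we have $T_n=(nh)^{-1}\sum_iK(D(X_i/h))$, and the process $D$ is independent of the $X_i$.

For $|t|>A$, (2) shows that $K(m(t))=0$, and that $K(D(t))\ne0$ with probability at most $2e^{-cnh^2}$. The terms with $|X_i|>Ah$ therefore contribute $O_2(h^{-1}e^{-cnh^2/2})$ to $T_n$. This is $O_2(\varepsilon^2)$, because $h$ is at least a constant multiple of $n^{-1/3}$. Put $V(t)=K(D(t))-K(m(t))$ for $|t|\le A$, and $V(t)=0$ otherwise. Then

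$$
T_n=\frac1{nh}\sum_{i=1}^nK(m(X_i/h))+\frac1{nh}\sum_{i=1}^nV(X_i/h)+O_2(\varepsilon^2).\tag{7}
$$

On $[-A,A]$, (A1) gives

$$
|V|\le C|Z|,\qquad|V-K'(m)Z|\le CZ^2.\tag{8}
$$

Given $Y_1,\dots,Y_n$, the second term of (7) is an average of i.i.d. variables with mean $\int V(t)f(ht)\,dt$. By (1) and the first bound in (8), its expected conditional variance is at most

$$
\frac1{nh}\int_{-A}^AE[V^2(t)]f(ht)\,dt=O(\varepsilon^4).
$$

So it equals its conditional mean up to $O_2(\varepsilon^2)$. By (1), the second bound in (8) and Minkowski's inequality, that mean is

$$
\int_{-A}^AK'(m(t))Z(t)f(ht)\,dt+O_2(\varepsilon^2).
$$

The first term of (7) has expectation $\theta_h$. Inserting (3), we obtain

$$
T_n=\theta_h+S_n+O_2(\varepsilon^2),\qquad S_n=\frac1{nh}\sum_{i=1}^n(\xi_i-E\xi_i),\tag{9}
$$

where $\xi_i=\alpha(X_i/h)+\beta(Y_i/h)$ and

$$
\alpha(t)=K(m(t)),\qquad\beta(y)=\int_{-A}^AK'(m(t))\,w(t,y)f(ht)\,dt.
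$$

*Second moment.* Both $\alpha$ and $\beta$ vanish outside $[-A-1,A+1]$. By (1), (A1) and (A2), uniformly in the arguments,

$$
\alpha(t)=K(\gamma t)+O(h),
$$

$$
\beta(y)=f(0)\int_{-A}^AK'(\gamma t)w(t,y)\,dt+O(h)=-\frac\rho\gamma L(y)+O(h).
$$

The last step is an integration by parts, using $\partial w/\partial t=K(t-y)$ and $K(\pm\gamma A)=0$.

It follows that $\theta_h=\rho+O(h)$, and that $\alpha(X_1/h)$ and $\beta(Y_1/h)$ have means $O(h)$. These two variables are independent, so

$$
Var[\xi_1]=h\int\alpha^2(t)f(ht)\,dt+h\int\beta^2(y)g(hy)\,dy+O(h^2)=h\sigma^2+O(h^2).
$$

Thus

$$
E[S_n]=0,\qquad E[S_n^2]=\frac{\sigma^2}{nh}+O\Big(\frac1n\Big).\tag{10}
$$

Since $\varepsilon=O(h)$, we have $\theta_h-\rho+S_n=O_2(h)$. Subtract $\rho$ from (9), square, and apply the Cauchy–Schwarz inequality to get

$$
E[(T_n-\rho)^2]=(\theta_h-\rho)^2+E[S_n^2]+O(h\varepsilon^2).
$$

As $h\varepsilon^2=1/n$, part (i) follows from (10). ∎

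**Proof of Theorem 2.2 (ii) and (iii).** Only $\theta_h$ remains to be expanded. Let $p$ and $q$ be the approximating polynomials of $f$ and $g$. In (ii) they are the quadratic Taylor polynomials. In (iii) we may take them of degree at most 3, since $s\le4$. In both cases their derivatives at 0 agree with those of $f$ and $g$ up to order 2. Let $\delta$ denote any error which is $o(h^2)$ in case (ii) and $O(h^s)$ in case (iii).

Put $\lambda=\mu_2h^2/2$ and $Q_\lambda(x)=\int_0^x(q+\lambda q'')$. By symmetry of $K$, we have exactly $\int K(v)q(x-hv)\,dv=Q_\lambda'(x)$. Hence (3) gives $m(t)=Q_\lambda(ht)/h+\delta$, uniformly for $|t|\le A$. As $K$ is Lipschitz,

$$
\theta_h=\int_{-A}^AK\Big(\frac{Q_\lambda(ht)}h\Big)p(ht)\,dt+\delta.
$$

Since $Q_0'(0)=\gamma>0$, the implicit function theorem shows that

$$
r_\lambda(v)=\frac p{Q_\lambda'}\big(Q_\lambda^{-1}(v)\big)
$$

is infinitely differentiable in $(\lambda,v)$ near $(0,0)$. Substitute $u=Q_\lambda(ht)/h$, whose range covers $[-1,1]$ because $\gamma A>1$. The odd moments of $K$ vanish, so

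$$
\begin{aligned}
\theta_h&=\int_{-1}^1K(u)r_\lambda(hu)\,du+\delta\\
&=r_\lambda(0)+\lambda r_\lambda''(0)+O(h^4)+\delta\\
&=\frac{f(0)}{\gamma+\lambda g''(0)}+\lambda r_0''(0)+O(h^4)+\delta.
\end{aligned}
$$

Here $r_0''(0)=r''(G(0))$, because both are the same expression in derivatives of order at most 2 at the origin. Expanding the fraction gives $\theta_h=\rho+bh^2+\delta$. Substitution in (i) proves (ii) and (iii). ∎

**Proof of Theorem 2.3.** The variable $\sqrt{nh}\,S_n$ is a sum of independent centered variables, each bounded by $C\varepsilon\to0$, and its variance tends to $\sigma^2$ by (10). It therefore converges in law to $N(0,\sigma^2)$, by Lindeberg's theorem if $\sigma^2>0$ and by Chebyshev's inequality if $\sigma^2=0$. Since $\sqrt{nh}\,h^2=1$, (9) and Theorem 2.2 (ii) give

$$
\sqrt{nh}\,(T_n-\rho)=b+\sqrt{nh}\,S_n+o(1)+O_2(\varepsilon),
$$

and the assertion follows. ∎
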